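\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\D}[2]{D(#1\Vert #2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\hatP}{\hat{P}}
\newcommand{\PU}{P^{\mathrm{U}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\RA}{R_{\mathrm{A}}}
\newcommand{\RB}{R_{\mathrm{B}}}
\newcommand{\RC}{R_{\mathrm{C}}}

\title{A Short Proof of the Capacity Bounds for Covert Secret Key Generation over Binary-Input Multiple Access Channels}
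\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner and outer bounds of Zhang, Zhou and Zhang (2025) for covert secret key generation over a binary-input two-user multiple access channel with a silent receiver. Information is measured in nats. We assume that the output alphabets are finite, that the output distributions are absolutely continuous with respect to the innocent ones, and that the warden's innocent distribution is not a mixture of his other three. For the inner bound, the keys are sent with random wiretap codes. One moment estimate controls the sum of the reliability, secrecy and covertness metrics, and the public channel carries only filler. For the outer bound, we show that even after interactive discussion the two users are unlikely ever to transmit at the same time. Fano's inequality then bounds each key separately. Only textbook information inequalities are used without proof.
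\end{abstract}

\section{Introduction}
In secret key generation \cite{AC,Maurer}, legitimate parties use a noisy resource and a public channel to agree on a key that an eavesdropper cannot learn. In covert communication, they must hide the fact that they transmit at all, which typically limits them to $O(\sqrt n)$ bits in $n$ channel uses \cite{WWZ,Bloch}. Tahmasbi and Bloch \cite{TB17,TB20} combined the two requirements in the problem of \emph{covert secret key (CSK) generation} over a point-to-point channel.

For the binary-input multiple access channel (MAC), Arumugam and Bloch \cite{AB} found the capacity region of covert communication. Building on their work, Zhang, Zhou and Zhang \cite{ZZZ} studied CSK generation over a two-user MAC. Here Alice and Bob each establish a key with a receiver Charlie while a warden Willie listens. Their main result \cite[Theorem 1]{ZZZ} is an inner and an outer bound on the CSK capacity region.

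The proof in \cite{ZZZ}, which is the only one we know, has several layers. Its achievability part builds a code for an auxiliary problem, using the reliability and resolvability bounds of \cite[Appendices D and E]{AB} and Bernstein's inequality. It turns this code into a protocol by source simulation and likelihood encoding, and it converts between relative entropy and total variation in both directions. Its converse part combines the multiterminal converses of Csisz\'ar and Narayan \cite{CN04,CN08} with the argument of \cite[Section V-C]{AB}.

Another natural route to the inner bound would be to extend Bloch's covert wiretap code \cite[Theorem 5]{Bloch} by the MAC analysis of \cite[Lemmas 1--4]{AB}. That analysis also needs Bernstein's inequality. In addition, it uses joint decoding and a separate lemma to change the reference distribution once a codebook has been selected.

\subsection{Main Contributions}
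We prove both bounds of \cite[Theorem 1]{ZZZ} without any of these tools, under channel assumptions implied by those of \cite{ZZZ}. The bounds themselves are not new. The proof rests on two observations.

For achievability, it is enough to bound one number: the sum of the error probability, the secrecy metric and the covertness metric. For random wiretap codes, the mean of this sum exceeds the covertness cost of independent and identically distributed (i.i.d.) sparse inputs by a negligible amount. Hence any codebook that is no worse than average meets all three constraints, with the right constant. The excess is controlled by a single moment estimate (Lemma \ref{lem:moment}), used with a negative exponent for Charlie and a positive exponent for Willie.

For the converse, the secrecy and covertness constraints together force the expected number of \emph{collisions}, that is, times at which both users send a non-innocent symbol, to vanish (Lemma \ref{lem:collision}). We may therefore change the way Charlie's channel responds to a collision. After a suitable change, each key is bounded as in a single-user problem.

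The individual techniques have a long history. The code is Wyner's \cite{Wyner}, and its covert use is due to Bloch \cite{Bloch}. The sum of a secrecy and a detectability divergence is the \emph{effective secrecy} of Hou and Kramer \cite{HK}. The Jensen step in Section \ref{sec:ach} follows \cite{Hayashi06,HK}, and its splitting over subsets of users follows \cite{AB}. The moment bounds on error and leakage are in the style of Gallager \cite{Gallager} and Hayashi \cite{Hayashi11}; see \cite{TBT} for error exponents with sparse inputs. Changing the reference distribution under the codebook average is done for Gaussian channels in \cite{Yu}. Cho and Lee \cite{ChoLee} treat other covert users as noise. The time-averaging step of our converse is that of \cite{WWZ,Bloch}. What we add is the reduction to a single number and the collision argument for interactive protocols.

\subsection{Organization of the Paper}
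Section \ref{sec:problem} recalls the model, and Section \ref{sec:result} states the theorem. Sections \ref{sec:ach} and \ref{sec:con} prove the inner and outer bounds, and Section \ref{sec:end} concludes. The two supporting lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}
\subsection*{Notation}
Logarithms are natural. We write $[a]:=\{1,\ldots,a\}$, $\bbR_+:=(0,\infty)$ and $\{x\}^+:=\max\{x,0\}$. Sequences are in boldface. The set of distributions on $\mathcal{X}$ is $\calP(\mathcal{X})$, and $\PU_X$ is the uniform distribution on the alphabet of $X$. A superscript $n$ on a distribution or a channel denotes its $n$-fold product. We use the basic properties of entropy and of relative entropy $\D{\cdot}{\cdot}$, including the inequalities of Fano and Pinsker \cite{CT}.

\subsection{Covert Secret Key Generation}
Alice and Bob control the inputs $X_1,X_2\in\{0,1\}$ of two memoryless MACs $W_{Y|X_1X_2}$ and $W_{Z|X_1X_2}$ with finite output alphabets. Charlie observes $Y$ and Willie observes $Z$. The symbol $0$ is innocent. Alice, Bob and Charlie hold independent local randomness $\RA$, $\RB$ and $\RC$. Public messages take values in an arbitrary nonempty finite set $\calF$, which may depend on $n$.

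\begin{definition}[{\cite[Definition 1]{ZZZ}}]\label{def:protocol}
An $(n,M_1,M_2)$ protocol operates as follows.
\begin{itemize}
\item At time $t\in[n]$, Alice computes her input $X_{1,t}$ and a public message $F_{2t-1}$ from $(F_1,\ldots,F_{2t-2},\RA)$. Bob computes $X_{2,t}$ and $F_{2t}$ from $(F_1,\ldots,F_{2t-2},\RB)$.
\item Let $\bF:=(F_1,\ldots,F_{2n})$. At the end, Alice computes $K_1\in[M_1]$ from $(\bF,\RA)$, Bob computes $K_2\in[M_2]$ from $(\bF,\RB)$, and Charlie computes $(\hat K_1,\hat K_2)$ from $(\bF,\bY,\RC)$.
\end{itemize}
\end{definition}
The definition in \cite{ZZZ} also lists a user's own inputs as arguments. These are functions of the arguments above.

\subsection{Performance Metric}
Let $P_0,P_1,P_2,P_3$ be the distributions of $Y$ under the inputs $(0,0),(1,0),(0,1),(1,1)$, respectively. Let $Q_0,Q_1,Q_2,Q_3$ be those of $Z$. We assume:
\begin{itemize}
\item[(A1)] $P_j\ll P_0$ and $Q_j\ll Q_0$ for every $j\in[3]$;
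\item[(A2)] $Q_0$ is not in the convex hull of $Q_1,Q_2,Q_3$.
\end{itemize}
The assumptions in \cite{ZZZ} are (A1) and that $Q_0$ is not a linear combination of $Q_1,Q_2,Q_3$, which implies (A2). By (A1), after deleting output symbols that never occur, $P_0$ and $Q_0$ have full support.

Let $\hatP$ denote the distribution induced by a protocol. The reliability, secrecy and covertness metrics are
\begin{align}
\Pe&:=\Pr\{(\hat K_1,\hat K_2)\neq(K_1,K_2)\},\\
S&:=\D{\hatP_{K_1K_2\bF\bZ}}{\PU_{K_1}\times\PU_{K_2}\times\PU_{\bF}\times\hatP_{\bZ}},\\
L&:=\D{\hatP_{\bZ}}{Q_0^n}.
\end{align}
Adding the last two gives an identity used in both halves of the proof:
\begin{align}
S+L=\D{\hatP_{K_1K_2\bF\bZ}}{\PU_{K_1}\times\PU_{K_2}\times\PU_{\bF}\times Q_0^n}.\label{eq:sum}
\end{align}

\begin{definition}[{\cite[Definition 2]{ZZZ}}]\label{def:rate}
A pair $(R_1,R_2)\in\bbR_+^2$ is achievable if there are $(n,M_{1n},M_{2n})$ protocols and positive numbers $\varepsilon_n,\delta_n,\tau_n\to0$ such that $\Pe\le\varepsilon_n$, $S\le\delta_n$, $L\le\tau_n$ and, for each $i\in[2]$,
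\begin{align}
\log M_{in}=\omega(\log n),\qquad \liminf_{n\to\infty}\frac{\log M_{in}}{\sqrt{n\tau_n}}\ge R_i.
\end{align}
The capacity region $C_{\mathrm{csk}}$ is the closed convex hull, in $\bbR_+^2$, of the achievable pairs.
\end{definition}

\section{Result and Discussions}\label{sec:result}
Put $\zeta_j:=Q_j-Q_0$ and $\|v\|^2:=\sum_z v(z)^2/Q_0(z)$. The expansion $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ gives
\begin{align}
\D{Q}{Q_0}=\big(\tfrac12+o(1)\big)\|Q-Q_0\|^2\qquad\text{as }Q\to Q_0.\label{eq:quad}
\end{align}
For $\brho=(\rho_1,\rho_2)\in\calP([2])$, let
\begin{align}
\chi(\brho):=\|\rho_1\zeta_1+\rho_2\zeta_2\|^2,\qquad \kappa(\brho):=\sqrt{2/\chi(\brho)},
\end{align}
where $\chi(\brho)>0$ by (A2). Define
\begin{align}
\calR_{\mathrm{in}}(\brho)&:=\big\{(R_1,R_2)\in\bbR_+^2:\ R_i\le\rho_i\kappa(\brho)\{\D{P_i}{P_0}-\D{Q_i}{Q_0}\}^+,\ i\in[2]\big\},\\
\calR_{\mathrm{out}}(\brho)&:=\big\{(R_1,R_2)\in\bbR_+^2:\ R_i\le\rho_i\kappa(\brho)\D{P_i}{P_0},\ i\in[2]\big\}.
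\end{align}

\begin{theorem}[{\cite[Theorem 1]{ZZZ}}]\label{thm:main}
Under (A1) and (A2),
\begin{align}
\bigcup_{\brho\in\calP([2])}\calR_{\mathrm{in}}(\brho)\subseteq C_{\mathrm{csk}}\subseteq\bigcup_{\brho\in\calP([2])}\calR_{\mathrm{out}}(\brho).
\end{align}
\end{theorem}

Three comments are in order. Firstly, our proof shows that the inner bound needs no public discussion, since it holds even when $|\calF|=1$. The outer bound is proved for all protocols in Definition \ref{def:protocol}, including those that correlate the two inputs through the discussion. The converse in \cite{ZZZ} treats the time-averaged inputs as independent, which the definition does not guarantee. Lemma \ref{lem:collision} makes that step unnecessary.

Secondly, the constant $\kappa(\brho)$ depends on the unit of information. Although \cite{ZZZ} declares logarithms to base $2$, its constant comes from \eqref{eq:quad}, which holds in nats, the unit used in \cite{AB}. We state the theorem accordingly. If key lengths and all divergences are measured in bits, then $\kappa(\brho)$ must be multiplied by $\sqrt{\ln 2}$.

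Thirdly, rates are positive here, as in \cite{ZZZ}. One may also admit $R_i=0$ and waive the growth condition on $M_{in}$ for that user. The same proof then applies. In Section \ref{sec:ach}, such a user takes $M_i=1$ and any $b_i>\rho_i\D{Q_i}{Q_0}$, and is not decoded. Section \ref{sec:con} needs only one of the two keys to grow.

\section{Achievability Proof of Theorem \ref{thm:main}}\label{sec:ach}
We first state the moment estimate, then describe the protocol, and finally bound the mean of $\Pe+S+L$.

\subsection{Covert Process}
Fix $\brho\in\calP([2])$, and set
\begin{align}
\alpha:=n^{-2/3},\qquad m:=n\alpha=n^{1/3}.
\end{align}
Let $X_1$ and $X_2$ be independent with $\Pr\{X_i=1\}=\rho_i\alpha$. For an output $V\in\{Y,Z\}$, let $Q_V$ be its distribution. For $\calT\subseteq[2]$, let $W_{V|X_\calT}$ be the channel from $X_\calT:=(X_i)_{i\in\calT}$ to $V$ obtained by averaging over the other inputs. The \emph{covert process} \cite{Bloch,AB} consists of $n$ i.i.d.\ copies of $(X_1,X_2,Y,Z)$. Define the likelihood ratios
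\begin{align}
\Lambda^V_\calT:=\frac{W^n_{V|X_\calT}(\bV|\bX_\calT)}{Q_V^n(\bV)},
\end{align}
which are almost surely positive, with $\Lambda^V_\emptyset=1$. Also define
\begin{align}
d^Y_\calT:=\sum_{i\in\calT}\rho_i\D{P_i}{P_0},\qquad d^Z_\calT:=\sum_{i\in\calT}\rho_i\D{Q_i}{Q_0}.
\end{align}

\begin{lemma}\label{lem:moment}
Assume (A1). Let $V\in\{Y,Z\}$, let $\calT\subseteq[2]$ be nonempty, and let $r\neq d^V_\calT$ be real. There is a nonzero $s\in(-1,1)$, independent of $n$ and with the sign of $r-d^V_\calT$, such that under the covert process
\begin{align}
\E\big[(e^{-mr}\Lambda^V_\calT)^s\big]\le e^{-\Omega(m)}.
\end{align}
\end{lemma}
The proof is a first-order expansion in $\alpha$; see Appendix \ref{app:moment}.

\subsection{Key Generation Scheme}
Since $C_{\mathrm{csk}}$ is closed, it suffices to achieve every $(R_1,R_2)\in\calR_{\mathrm{in}}(\brho)$ that satisfies both inequalities strictly. Put $r_i:=R_i/\kappa(\brho)$ and choose $b_i$ with
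\begin{align}
\rho_i\D{Q_i}{Q_0}<b_i<\rho_i\D{P_i}{P_0}-r_i.\label{eq:b}
\end{align}
Let $M_i:=\lceil e^{mr_i}\rceil$ and $N_i:=\lceil e^{mb_i}\rceil$. For each user $i$, draw codewords $\bX_i(k,j)\in\{0,1\}^n$, $(k,j)\in[M_i]\times[N_i]$. All entries of both codebooks are independent, and those of user $i$ equal $1$ with probability $\rho_i\alpha$.

Each realization of the codebooks defines a protocol. User $i$ draws $(K_i,J_i)$ uniformly from $[M_i]\times[N_i]$ and sends $\bX_i:=\bX_i(K_i,J_i)$. All public messages are fresh uniform symbols. For each $i$ separately, Charlie finds a pair $(k,j)$ that maximizes $W^n_{Y|X_i}(\bY|\bX_i(k,j))$ and sets $\hat K_i:=k$.

From now on, expectations include the choice of the codebooks. Let
\begin{align}
G:=(K_1,J_1,K_2,J_2,\bX_1,\bX_2,\bY,\bZ).
\end{align}
We use two immediate properties of the construction. The tuple $(\bX_1,\bX_2,\bY,\bZ)$ is distributed as the covert process. Given $G$, the unsent codewords are independent and keep their original distributions.

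\subsection{Performance Analysis}
We begin with reliability. For an unsent codeword $\bX'$ of user $i$, the ratio $W^n_{Y|X_i}(\bY|\bX')/Q^n_Y(\bY)$ has mean $1$ given $G$. By Markov's inequality, it reaches $\Lambda^Y_{\{i\}}$ with conditional probability at most $1/\Lambda^Y_{\{i\}}$. Hence, for every $s\in(-1,0)$,
\begin{align}
\Pr\{\hat K_i\ne K_i\}\le\E\Big[\min\Big\{1,\frac{M_iN_i}{\Lambda^Y_{\{i\}}}\Big\}\Big]\le4\,\E\big[(e^{-m(r_i+b_i)}\Lambda^Y_{\{i\}})^s\big],
\end{align}
where we used the union bound, $\min\{1,u\}\le u^{-s}$ and $M_iN_i\le4e^{m(r_i+b_i)}$. Since $r_i+b_i<d^Y_{\{i\}}$ by \eqref{eq:b}, Lemma \ref{lem:moment} yields
\begin{align}
\E[\Pe]\le e^{-\Omega(m)}.\label{eq:pe}
\end{align}

Next we treat secrecy and covertness together. For fixed codebooks, $(K_1,K_2)$ is uniform, and $\bF$ is uniform and independent of $(K_1,K_2,\bZ)$. Thus \eqref{eq:sum} is the mean of $\log\big(\hatP_{\bZ|K_1K_2}(\bZ|K_1,K_2)/Q_0^n(\bZ)\big)$. Averaged over the codebooks, $\bZ$ has distribution $Q_Z^n$, so
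\begin{align}
\E[S+L]=n\D{Q_Z}{Q_0}+\E[\log\Gamma],\label{eq:split}
\end{align}
where
\begin{align}
\Gamma:=\frac1{N_1N_2}\sum_{j_1,j_2}\frac{W^n_{Z|X_1X_2}\big(\bZ|\bX_1(K_1,j_1),\bX_2(K_2,j_2)\big)}{Q_Z^n(\bZ)}.
\end{align}
Group the terms of this sum by $\calT=\{i:j_i=J_i\}$. Given $G$, each term in group $\calT$ has mean $\Lambda^Z_\calT$. The group holds a fraction at most $\prod_{i\in\calT}N_i^{-1}\le e^{-mb_\calT}$ of the terms, where $b_\calT:=\sum_{i\in\calT}b_i$. For nonempty $\calT$ we have $b_\calT>d^Z_\calT$ by \eqref{eq:b}, so Lemma \ref{lem:moment} with $r=b_\calT$ supplies an exponent $s_\calT\in(0,1)$. Then
\begin{align}
\E[\log\Gamma]&\le\E\Big[\log\Big(1+\sum_{\calT\ne\emptyset}e^{-mb_\calT}\Lambda^Z_\calT\Big)\Big]\label{eq:jensen}\\
&\le\sum_{\calT\neq\emptyset}\frac1{s_\calT}\E\big[(e^{-mb_\calT}\Lambda^Z_\calT)^{s_\calT}\big]\le e^{-\Omega(m)},\label{eq:cover}
\end{align}
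where \eqref{eq:jensen} is Jensen's inequality given $G$, and \eqref{eq:cover} uses $\log(1+\sum_\calT u_\calT)\le\sum_\calT\log(1+u_\calT)$ and $s\log(1+u)\le\log(1+u^s)\le u^s$ for $s\in(0,1)$.

Finally, $Q_Z-Q_0=\alpha(\rho_1\zeta_1+\rho_2\zeta_2)+O(\alpha^2)$, and $e^{-\Omega(m)}$ is negligible compared with $n\alpha^2=n^{-1/3}$. Combining \eqref{eq:quad}, \eqref{eq:pe}, \eqref{eq:split} and \eqref{eq:cover}, we get
\begin{align}
\E[\Pe+S+L]\le\tau_n\qquad\text{for some}\qquad\tau_n=(1+o(1))\frac{n\alpha^2}{\kappa(\brho)^2}\to0.
\end{align}
Fix codebooks with $\Pe+S+L\le\tau_n$, and take $\varepsilon_n=\delta_n=\tau_n$. All three constraints hold because the metrics are nonnegative. Moreover, $\log M_i\ge mr_i=\omega(\log n)$ and $\sqrt{n\tau_n}=(1+o(1))m/\kappa(\brho)$. Hence $\log M_i/\sqrt{n\tau_n}\to r_i\kappa(\brho)=R_i$, which proves the inner bound.

\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:con}
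Consider any protocol with $\Pe\le\varepsilon$, $S\le\delta$ and $L\le\tau$. Let $w_1$, $w_2$ and $w_3$ be the expected numbers of times at which the input pair equals $(1,0)$, $(0,1)$ and $(1,1)$, respectively. Let $\gamma$ be the $\ell_1$ distance from $Q_0$ to the convex hull of $Q_1,Q_2,Q_3$. It is positive by (A2).

\begin{lemma}\label{lem:collision}
Given $\bF$, the pairs $(K_1,\bX_1)$ and $(K_2,\bX_2)$ are independent. Moreover, under (A2),
\begin{align}
w_3\le2(\delta+\tau)/\gamma^2.
\end{align}
\end{lemma}
The proof, an application of Pinsker's inequality, is in Appendix \ref{app:collision}.

We first bound the key sizes by $w_1$ and $w_2$. Obtain $\bY'$ from $\bY$ by replacing the output at every collision with a fresh sample from $P_2$. Then $\Pr\{\bY'\ne\bY\}\le w_3$, so Charlie's rule applied to $(\bF,\bY',\RC)$ recovers $K_1$ with error probability at most $\varepsilon+w_3$. The inputs, the keys $K_1,K_2$ and $\bF$ are functions of $(\RA,\RB)$. Given all of them, $\bY'$ is the output of the memoryless MAC $W'$ whose four output distributions are $P_0,P_1,P_2,P_2$. Therefore
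\begin{align}
\log M_1-\delta&\le H(K_1|\bF)=H(K_1|\bF,\bX_2)\label{eq:c1}\\
&\le I(K_1;\bY'|\bF,\bX_2)+H(K_1|\bF,\bY')\\
&\le I(\bX_1;\bY'|\bX_2)+\log2+(\varepsilon+w_3)\log M_1,\label{eq:c2}
\end{align}
where \eqref{eq:c1} follows from $S\ge\D{\hatP_{K_1\bF}}{\PU_{K_1}\times\PU_\bF}\ge\log M_1-H(K_1|\bF)$ and Lemma \ref{lem:collision}. Step \eqref{eq:c2} follows from the Markov chain $(K_1,\bF)-(\bX_1,\bX_2)-\bY'$ and from Fano's inequality, since $\RC$ is independent of $(K_1,\bF,\bY')$.

The mutual information in \eqref{eq:c2} can only grow if the distribution of $\bY'$ given $\bX_2$ is replaced by another reference distribution. We choose the one in which Alice is silent:
\begin{align}
I(\bX_1;\bY'|\bX_2)\le\sum_{t=1}^n\E\big[\D{W'(\cdot|X_{1,t},X_{2,t})}{W'(\cdot|0,X_{2,t})}\big]=w_1\D{P_1}{P_0}.
\end{align}
The equality holds because only the input $(1,0)$ contributes. The same argument applies to Bob, with samples from $P_1$ at the collisions. Thus
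\begin{align}
(1-\varepsilon-w_3)\log M_i\le w_i\D{P_i}{P_0}+\delta+\log2,\qquad i\in[2].\label{eq:key}
\end{align}

Now take a sequence of protocols that achieves $(R_1,R_2)$. Lemma \ref{lem:collision} gives $w_3\to0$. Since $M_{in}\to\infty$, \eqref{eq:key} gives $w:=w_1+w_2\to\infty$. Pass to a subsequence along which $(w_1,w_2)/w$ converges to some $\brho\in\calP([2])$. Along it, \eqref{eq:key} becomes
\begin{align}
\log M_{in}\le w\big(\rho_i\D{P_i}{P_0}+o(1)\big).\label{eq:keyasym}
\end{align}

Next we bound $w$ by covertness. Willie's time-averaged distribution $\bar Q:=\frac1n\sum_t\hatP_{Z_t}$ satisfies
\begin{align}
\bar Q-Q_0=\frac1n\sum_{j\in[3]}w_j\zeta_j=\frac wn\big(\rho_1\zeta_1+\rho_2\zeta_2+o(1)\big).
\end{align}
By subadditivity of entropy and convexity of relative entropy,
\begin{align}
\tau_n\ge\D{\hatP_\bZ}{Q_0^n}\ge\sum_{t=1}^n\D{\hatP_{Z_t}}{Q_0}\ge n\D{\bar Q}{Q_0}.\label{eq:super}
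\end{align}
In particular $\bar Q\to Q_0$, so \eqref{eq:quad} gives $n\tau_n\ge(1+o(1))w^2/\kappa(\brho)^2$. Together with \eqref{eq:keyasym}, this yields $R_i\le\rho_i\kappa(\brho)\D{P_i}{P_0}$ for both $i$. Hence $(R_1,R_2)\in\calR_{\mathrm{out}}(\brho)$.

It remains to pass to the closed convex hull. The set
\begin{align}
\calA:=\big\{a\in[0,\infty)^2:\|a_1\zeta_1+a_2\zeta_2\|^2\le2\big\}=\big\{\theta\kappa(\brho)\brho:\theta\in[0,1],\ \brho\in\calP([2])\big\}
\end{align}
is convex by its first description and compact by its second. The union of the sets $\calR_{\mathrm{out}}(\brho)$ consists of the pairs in $\bbR_+^2$ for which some $a\in\calA$ satisfies $R_i\le a_i\D{P_i}{P_0}$ for both $i$. It is therefore convex and closed in $\bbR_+^2$, and so it contains $C_{\mathrm{csk}}$. This completes the proof of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:end}
We reproved the bounds of \cite{ZZZ} on the CSK capacity region of a binary-input two-user MAC under (A1) and (A2). The inner bound follows from averaging $\Pe+S+L$ over random wiretap codes. The outer bound follows from Fano's inequality once collisions are removed. The gap between the bounds is unchanged. The proof does show where it arises: the converse never uses that the keys are hidden from $\bZ$, whereas the scheme pays $\rho_i\kappa(\brho)\D{Q_i}{Q_0}$ to hide them.

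\appendices
\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}
We take $V=Z$. For $V=Y$, replace each $Q_j$ by $P_j$. Fix $s\in(-1,1)$ and put $h_s(P,Q):=\sum_zP(z)^{1+s}Q(z)^{-s}-1$. This function is continuous in $(P,Q)$ wherever $Q$ has full support. Since the covert process is i.i.d.,
\begin{align}
\E\big[(\Lambda^Z_\calT)^s\big]=\Big(1+\sum_{x\in\{0,1\}^\calT}\Pr\{X_\calT=x\}\,h_s(W_x,Q_Z)\Big)^n,\qquad W_x:=W_{Z|X_\calT}(\cdot|x).\label{eq:product}
\end{align}
Recall that $Q_Z=Q_0+O(\alpha)$ and that $Q_0$ has full support. The sum has at most three kinds of terms.
\begin{itemize}
\item If $x$ is all zero, then $u:=W_x/Q_Z-1$ is $O(\alpha)$ and has mean zero under $Q_Z$. Hence $h_s(W_x,Q_Z)=\sum_zQ_Z(z)\big((1+u(z))^{1+s}-1\big)=O(\alpha^2)$.
\item If $x$ has a single one, at user $i$, then its probability is $\rho_i\alpha+O(\alpha^2)$, and $h_s(W_x,Q_Z)\to h_s(Q_i,Q_0)$.
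\item If $x=(1,1)$, then its probability is $O(\alpha^2)$, and $h_s(W_x,Q_Z)$ is bounded.
\end{itemize}
So the sum in \eqref{eq:product} equals $\alpha\psi(s)+o(\alpha)$, where $\psi(s):=\sum_{i\in\calT}\rho_ih_s(Q_i,Q_0)$. It follows that
\begin{align}
\E\big[(e^{-mr}\Lambda^Z_\calT)^s\big]=\exp\big(m(\psi(s)-sr+o(1))\big).
\end{align}
Since $\psi(0)=0$ and $\psi'(0)=d^Z_\calT$, we have $\psi(s)-sr<0$ for every sufficiently small nonzero $s$ with the sign of $r-d^Z_\calT$. \hfill$\square$

\section{Proof of Lemma \ref{lem:collision}}\label{app:collision}
The first claim is a standard property of public discussion \cite{AC,Maurer}. Fix a transcript $\mathbf{f}$ of positive probability. The event $\bF=\mathbf{f}$ says that, for every $t$, Alice's rule maps $(f_1,\ldots,f_{2t-2},\RA)$ to $f_{2t-1}$ and Bob's rule maps $(f_1,\ldots,f_{2t-2},\RB)$ to $f_{2t}$. It is thus the intersection of an event about $\RA$ and an event about $\RB$, so $\RA$ and $\RB$ remain independent given $\bF=\mathbf{f}$. On this event, $(K_1,\bX_1)$ is a function of $\RA$ and $(K_2,\bX_2)$ is a function of $\RB$.

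For the second claim, condition on $\bF=\mathbf{f}$ and fix $t$. Let $u$ be the conditional probability that at least one input at time $t$ equals $1$. The two inputs are independent, and each equals $1$ with probability at most $u$. So a collision has probability at most $u^2$. The conditional distribution of $Z_t$ is $(1-u)Q_0+uQ'$ for some $Q'$ in the convex hull of $Q_1,Q_2,Q_3$. Its $\ell_1$ distance from $Q_0$ is therefore at least $\gamma u$, and Pinsker's inequality gives
\begin{align}
\D{\hatP_{Z_t|\bF=\mathbf{f}}}{Q_0}\ge\frac{\gamma^2u^2}2\ge\frac{\gamma^2}2\Pr\{X_{1,t}=X_{2,t}=1\,|\,\bF=\mathbf{f}\}.
\end{align}
Sum over $t$, use subadditivity of entropy as in \eqref{eq:super}, and average over $\mathbf{f}$. This yields
\begin{align}
\frac{\gamma^2}2w_3\le\sum_{\mathbf{f}}\hatP_\bF(\mathbf{f})\D{\hatP_{\bZ|\bF=\mathbf{f}}}{Q_0^n}\le\D{\hatP_{\bF\bZ}}{\PU_\bF\times Q_0^n}\le S+L\le\delta+\tau,
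\end{align}
where the second inequality is the chain rule, and the third follows from \eqref{eq:sum} by discarding the keys. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{WWZ} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016. arXiv:1506.03236.
\bibitem{Bloch} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016. arXiv:1503.08778.
\bibitem{TB17} M.~Tahmasbi and M.~R. Bloch, ``Covert secret key generation,'' in \emph{Proc. IEEE Conf. Commun. Netw. Security}, 2017.
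\bibitem{TB20} M.~Tahmasbi and M.~R. Bloch, ``Covert secret key generation with an active warden,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020. arXiv:1901.02044.
\bibitem{AB} K.~S.~K. Arumugam and M.~R. Bloch, ``Covert communication over a $K$-user multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019. arXiv:1803.06007.
\bibitem{ZZZ} Y.~Zhang, L.~Zhou, and Q.~Zhang, ``Capacity region for covert secret key generation over multiple access channels,'' arXiv:2504.05828, 2025.
\bibitem{CN04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.
\bibitem{CN08} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
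\bibitem{HK} J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014. arXiv:1311.1411.
\bibitem{Hayashi06} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{Gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.
\bibitem{Hayashi11} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011. arXiv:0904.0308.
\bibitem{TBT} M.~Tahmasbi, M.~R. Bloch, and V.~Y.~F. Tan, ``Error exponent for covert communications over discrete memoryless channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017.
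\bibitem{Yu} X.~Yu, C.~Ying, S.~Wei, and X.-P. Zhang, ``First- and second-order bounds for covert communication over AWGN channels,'' arXiv:2305.17924.
\bibitem{ChoLee} K.-H. Cho and S.-H. Lee, ``Treating interference as noise is optimal for covert communication over interference channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, 2021. arXiv:2003.04531.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
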